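# Consistent, Faithfully Convex Programs on Rⁿ Have No Duality Gap: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a consistent convex program on $R^n$, defined by finitely many real-valued, faithfully convex functions, has the same optimal value as its Lagrangian dual. We prove this from two applications of the convexity inequality, a compactness argument, and one separation of a point from a convex set. No earlier duality theorem is used. As in later versions of the result, the objective may be any real-valued convex function.

Let $f_0,f_1,\dots,f_m$ be convex functions from $R^n$ to $R$. We compare the program

$$\text{(P)}\qquad \text{minimize } f_0(x) \text{ over } S=\{x\in R^n \mid f_1(x)\le 0,\dots,f_m(x)\le 0\}$$

with its dual

$$\text{(P*)}\qquad \text{maximize } g(y) \text{ over } y\in R^m_+,$$

in which

$$g(y)=\inf_{x\in R^n}L(x,y),\qquad L(x,y)=f_0(x)+\sum_{i=1}^m y_if_i(x). \tag{1}$$

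The program (P) is *consistent* if $S$ is nonempty. For $x\in S$ and $y\in R^m_+$, one has $g(y)\le L(x,y)\le f_0(x)$, so that

$$\sup(\mathrm P^*)\le\inf(\mathrm P). \tag{2}$$

Strict inequality in (2) is called a *duality gap*.

A theorem of Fan, Glicksberg, and Hoffman (Ref. 1) excludes a gap when some point satisfies all the constraints strictly. Rockafellar (Ref. 2) found that consistency suffices when every $f_i$ is *faithfully convex*, meaning that $f_i$ is affine on a whole line as soon as it is affine on a nondegenerate segment of that line. His proof passes through two auxiliary programs. The first is handled by Ref. 1. The second is formed by minimizing a partial Lagrangian along a lineality space, and it requires another duality theorem, based on directions of recession.

The result was later extended to *weakly analytic* constraint functions, which are constant on a line as soon as they are constant on a segment of it. See Kummer (Ref. 3), Bank *et al.* (Ref. 4), Auslender and Teboulle (Ref. 5), and Tseng (Ref. 6), who allows extended-real-valued functions. That approach studies sequences of nearly feasible points to show that the optimal value is lower semicontinuous under perturbation of the constraints. It then appeals to the theorem relating this property to the absence of a gap. (This account of the proofs in Refs. 3–6 is from memory.)

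This note gives a direct argument, which needs no auxiliary programs, recession directions, sequences, or perturbation function. A nearly feasible point is averaged with a suitable point of one fixed small ball, and the midpoint turns out to be exactly feasible. A single separation then produces all the multipliers together.

Several ideas are borrowed. The division of the constraints into two classes, and the use of regularity to extend zeros along lines, come from Ref. 2. The principle that nearly feasible points lie close to the affine hull of $S$ belongs to the line of work in Refs. 3–6, which is the closest to ours. Moving toward a relative interior point is a standard device, and the final separation is the classical one behind Ref. 1. What is offered here is the short route through these ideas; the theorem itself is not claimed as new.

**Theorem.** *Let $f_0,\dots,f_m$ be real-valued convex functions on $R^n$, and suppose that each of $f_1,\dots,f_m$ has the following property:*

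(R) *if it vanishes on a nondegenerate line segment, then it vanishes on the line containing that segment.*

*If* (P) *is consistent, then*

$$\inf(\mathrm P)=\sup(\mathrm P^*),$$

*the common value being possibly $-\infty$. Equivalently,*

$$\inf_{x\in R^n}\ \sup_{y\in R^m_+}L(x,y)=\sup_{y\in R^m_+}\ \inf_{x\in R^n}L(x,y).$$

Every faithfully convex function has property (R), because an affine function on a line that vanishes on a segment is identically zero. The statement therefore contains the theorem of Ref. 2 in full. In particular, it covers convex constraints that are affine, quadratic, or analytic.

Apart from the compactness of closed bounded sets, the proof uses three basic facts (Ref. 7, Sections 10, 6, and 11, respectively):

- A real-valued convex function on $R^n$ is continuous.
- The relative interior of a convex set in $R^n$ is dense in that set.
- If a point $c$ lies outside a nonempty convex set $U\subset R^k$, then some nonzero vector $y$ satisfies $y\cdot w\ge y\cdot c$ for all $w\in U$.

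**Proof.** By (2) and consistency, we may suppose that $\inf(\mathrm P)$ is finite. Subtract a constant from $f_0$ so that $\inf(\mathrm P)=0$. Given $\delta>0$, we must find $y\in R^m_+$ with $g(y)\ge-\delta$.

By density and continuity, $f_0<\delta$ at some relative interior point of $S$. Take this point as the origin, and let $M$ be the linear span of $S$. Call an index $i\ge1$ *active* if $f_i(0)=0$, and *inactive* if $f_i(0)<0$. Then

$$f_i=0 \text{ on } M \text{ for every active } i. \tag{3}$$

Indeed, if $0\ne u\in M$, then $\pm tu\in S$ for all small $t$. Both terms on the right of $0=2f_i(0)\le f_i(tu)+f_i(-tu)$ are thus nonpositive, hence zero, and (R) gives $f_i(u)=0$.

Choose $r>0$ so that, on the ball $|v|\le r$, we have $f_0<\delta$ and $f_i<0$ for all inactive $i$. Since $S\subset M$, no nonzero point of $M^\perp$ is feasible. By compactness, there is therefore an $\varepsilon>0$ such that

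$$f_i(v)\le-\varepsilon\quad\text{whenever } |v|\le r \text{ and } i \text{ is inactive}, \tag{4}$$

$$\max_{i\ge1}f_i(v)>\varepsilon\quad\text{whenever } |v|=r \text{ and } v\in M^\perp. \tag{5}$$

(If $M=R^n$, condition (5) is vacuous.) We claim that

$$f_1(x)\le\varepsilon,\ \dots,\ f_m(x)\le\varepsilon\quad\Longrightarrow\quad f_0(x)>-\delta. \tag{6}$$

Let $x$ satisfy the inequalities on the left, and write $x=u+v$ with $u\in M$ and $v\in M^\perp$. Suppose that $|v|>r$, and put $t=r/|v|<1$. For inactive $i$, (4) gives $f_i(tv)<0$. For active $i$, convexity and (3) give

$$f_i(tv)\le t f_i(x)+(1-t)\,f_i\!\left(\frac{-tu}{1-t}\right)=tf_i(x)\le\varepsilon .$$

This contradicts (5), so $|v|\le r$. Now $u/2$ is the midpoint of $x$ and $-v$, whence

$$2f_i(u/2)\le f_i(x)+f_i(-v),\qquad i=0,1,\dots,m. \tag{7}$$

The point $u/2$ satisfies the inactive constraints by (7) and (4), and the active ones by (3). It is thus feasible, and (7) with $i=0$ yields $0\le 2f_0(u/2)<f_0(x)+\delta$. This proves (6).

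By (6), the point $(-\delta,\varepsilon,\dots,\varepsilon)$ lies outside the convex set

$$U=\{(w_0,\dots,w_m)\mid \text{some } x \text{ has } f_i(x)\le w_i \text{ for all } i=0,\dots,m\}.$$

Let $(y_0,\dots,y_m)\ne0$ be a separating vector as above. Its components are nonnegative, since $U$ is stable under increasing any coordinate. Taking $w_i=f_i(x)$, we obtain

$$y_0f_0(x)+\sum_{i=1}^m y_if_i(x)\ \ge\ -y_0\delta+\varepsilon\sum_{i=1}^m y_i\qquad\text{for all } x\in R^n. \tag{8}$$

If $y_0$ were zero, then at $x=0$ the left side of (8) would be nonpositive and the right side positive. We may therefore scale so that $y_0=1$. Then (8) gives $g(y_1,\dots,y_m)\ge-\delta$, as required. ∎
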